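# On a Phase Transition in Fixed-Budget Adaptive Testing with Stochastic Binary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive test asks $T$ questions in order to estimate an ability within a margin $\epsilon$. Kim, Ahn and Min showed that, to leading order as $\epsilon\to0$, nothing is lost by having to learn which question to ask. We determine how far this conclusion extends at a fixed margin, where the oracle benchmark is the largest Chernoff information $C(\epsilon)$ of a single question. When the best question is unique, we give a necessary and sufficient condition for the minimax failure exponent to equal $C(\epsilon)$. In the algebraic response model of order two, the condition holds exactly for $\epsilon\le1$. Beyond this point every test falls short, and the optimal shortfall grows as $(\epsilon-1)^3$ with an explicit sharp constant. The proof reduces optimal testing near the threshold to a sharp fourth-moment inequality for martingales.

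## 1 Introduction

The most informative question for a candidate depends on the candidate's ability, which is the quantity being estimated. A poor estimate therefore leads to poor questions, and these slow its correction. Kim, Ahn and Min (2025) call this loop *estimate-query endogeneity*. They prove that it is harmless to leading order. Their FIT-Q algorithm has failure exponent $\frac12I_*\epsilon^2+o(\epsilon^2)$, where $I_*$ is the largest Fisher information of a question, and no consistent algorithm does better. Their analysis sends $T\to\infty$ and then $\epsilon\to0$, and they ask for a finer description of this double limit.

In this paper $\epsilon$ stays fixed. A decision-maker who is told that the ability is one of two values $2\epsilon$ apart knows which question to ask, and attains the exponent $C(\epsilon)$. The strongest possible version of the result above would say that the minimax exponent $E(\epsilon)$ always equals $C(\epsilon)$. We show that this is false, locate where it fails, and measure the failure near that point.

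Our contributions are as follows.

1. *An exact criterion.* If the best question is unique, then $E(\epsilon)=C(\epsilon)$ if and only if an explicit function of one variable is nonnegative (Theorem 2).

2. *A third-order transition with a sharp constant.* For a class of symmetric response functions, we determine the optimal loss just beyond the critical margin (Theorem 3). For $f(z)=\frac12+\frac{z}{2\sqrt{1+z^2}}$, a member of the algebraic family of Kim, Ahn and Min, we obtain $E(\epsilon)=\frac12\log(1+\epsilon^2)$ for $\epsilon\le1$, and
$$E(\epsilon)=\tfrac12\log(1+\epsilon^2)-\Big(\frac{2\sqrt2\,\log(1+\sqrt2)-1}{27}+o(1)\Big)(\epsilon-1)^3\qquad(\epsilon\downarrow1).$$

3. *A sharp martingale inequality.* The upper and lower bounds meet because of an inequality for the error of a gradually informed predictor (Proposition 1).

### 1.1 Literature review

**Estimation within a fixed margin.** Sievers (1978) studied optimal fixed-margin exponents for location estimators. His observations are independent, so there is no question to choose.

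**Controlled sensing.** For two hypotheses, the best adaptive exponent is the largest Chernoff information (Hayashi, 2009; Nitinawarat, Atia and Veeravalli, 2013). The bound $E\le C$ is therefore known. For more hypotheses, the latter authors give upper and lower bounds and describe the exact exponent as a hard problem even for three.

**Noisy binary search.** Berlekamp (1964) showed that, on a binary symmetric channel with feedback, three messages have a smaller exponent than two. This is the closest precedent for our negative result, and it corresponds to a step-shaped response function. It does not locate the onset of the loss for a smooth one. For unknown monotone responses, Cheshire, Ménard and Carpentier (2021) and Gretta and Price (2023) determine the high-confidence behavior up to constant factors.

**Best-arm identification.** Komiyama, Tsuchiya and Honda (2022) study minimax fixed-budget exponents. Degenne (2023) shows that the best static allocation cannot be matched on all instances of several bandit problems.

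**Games with incomplete information.** Lemma 2 is a form of the approachability argument of Blackwell (1956) and Aumann and Maschler (1995). Cardaliaguet and Rainer (2009) give the martingale formula for time-dependent payoffs. Our choice of a move that cancels the dependence on the next answer follows defensive forecasting (Vovk, Takemura and Shafer, 2005).

### 1.2 Paper organization

Section 2 states the problem and Section 3 describes the algorithm. Section 4 presents the results, Section 5 applies them to two response models, and Section 6 concludes. Complete proofs are in the appendices.

### 1.3 Notation

We write $d(p\mid q)$ for the Bernoulli KL divergence, $\operatorname{logit}p=\log\frac p{1-p}$, and $a_+=\max(a,0)$. The letters $c$ and $M$ denote small and large positive constants that may change from line to line.

## 2 Problem Setup

**Random response model.** The ability $\theta$ lies in $\Theta=[-A,A]$, where $A>\epsilon$. Questions come from a compact interval $\mathcal X$. Given the past, the answer $Y_t\in\{0,1\}$ to question $X_t$ equals $1$ with probability $f(\theta-X_t)$. The known function $f:\mathbb R\to(0,1)$ is continuously differentiable, with $f'>0$.

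**Fixed-budget setting.** An algorithm $\pi$, possibly randomized, asks $T$ questions adaptively and reports $\hat\theta_T$. The minimax failure probability is
$$R_T(\epsilon)=\inf_\pi\sup_{\theta\in\Theta}\mathbb P^\pi_\theta\big(|\hat\theta_T-\theta|>\epsilon\big).$$
Let $E(\epsilon)$ be either the lower or the upper limit of $-\frac1T\log R_T(\epsilon)$. All results hold for both choices.

**Oracle benchmark.** For $s,y\in[0,1]$, put
$$\ell(s,y,v)=(1-s)\,d\big(y\mid f(v-\epsilon)\big)+s\,d\big(y\mid f(v+\epsilon)\big).$$
With $\mathcal V=\Theta-\mathcal X$, the largest Chernoff information is
$$C=C(\epsilon)=\max_{v\in\mathcal V}\max_s\min_y\ell(s,y,v).$$

**Assumption 1.** The maximum is attained at a single point $v_*$, and $\Theta-v_*\subseteq\mathcal X$.

We relabel the difficulties so that $v_*=0$. The function $s\mapsto\min_y\ell(s,y,0)$ is strictly concave and vanishes at both endpoints. Let $s_*\in(0,1)$ be its maximizer and $p_*$ the corresponding minimizer in $y$. The first-order conditions are
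$$\operatorname{logit}p_*=(1-s_*)\operatorname{logit}f(-\epsilon)+s_*\operatorname{logit}f(\epsilon),\qquad d\big(p_*\mid f(\pm\epsilon)\big)=C.\tag{1}$$

## 3 Proposed Algorithm

Along with each question, the algorithm announces a forecast of the probability of a correct answer. We call the question and the forecast together a *move*. For a deterministic algorithm, the forecasts define a law $Q$ on answer sequences. Let $P_\theta$ be the true law, and set
$$L(\theta)=\frac1T\log\frac{Q(Y_1,\dots,Y_T)}{P_\theta(Y_1,\dots,Y_T)}.$$
A *conflict* is a pair $\theta_-,\theta_+\in\Theta$ with $\theta_+-\theta_-\ge2\epsilon$.

**Prediction rule.** The algorithm discards the abilities at which $L$ reaches a threshold and reports the midpoint of the range of the rest. It is then enough to discard one member of each conflict.

**Lemma 1.** Suppose that, for every finite set of conflicts, some deterministic strategy ensures
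$$\max\{L(\theta_-),L(\theta_+)\}\ge E_0-o(1)\qquad(T\to\infty)$$
uniformly over those conflicts and all answer sequences. Then $E(\epsilon)\ge E_0$.

**Query rule.** Number the rounds $t=0,\dots,T-1$. Each round produces a vector $u_t$ of scores with finitely many coordinates, each associated with a conflict. The scores are specified in Appendices B.2 and C.2. For every probability vector $\nu$ on the coordinates, we exhibit a move such that, whatever the history and the answer,
$$\nu\cdot u_t\ge\Gamma_t(\nu),\qquad\|u_t\|_2\le M.\tag{2}$$
Here $\Gamma_t$ is bounded and does not depend on the history. Define $V_T=0$ and
$$V_t(\nu)=\inf\ \mathbb E\sum_{j=t}^{T-1}\Gamma_j(\nu_j),$$
where the infimum runs over finitely valued martingales $(\nu_j)_{j\ge t}$ of probability vectors with mean $\nu$.

In round $t$, the algorithm plays the move for a vector $\nu$ that minimizes, within $1/T$,
$$\Psi_t(\nu)=\nu\cdot\sum_{j<t}u_j+V_{t+1}(\nu)+\sqrt T\,\|\nu\|_2^2.$$

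**Lemma 2.** Under (2), on every answer sequence, every coordinate of $\sum_{t<T}u_t$ is at least $\inf_\nu V_0(\nu)-O(\sqrt T)$.

## 4 Theoretic Analysis

### 4.1 Attainability of the Oracle Exponent

We begin with a limit that applies to every algorithm.

**Theorem 1 (Universal performance limit).** Let $\hat C$ be continuous and concave on $[0,1]$, with $\hat C(s)\ge\max_{v\in\mathcal V}\min_y\ell(s,y,v)$. For any $m_1,m_2\in(-A+\epsilon,A-\epsilon)$, probability vector $(\nu_1,\nu_2)$ and $\tau\in[0,1)$,
$$E(\epsilon)\le\max_{x\in\mathcal X,\ s_1,s_2}\Big\{\tau\min_y\sum_i\nu_i\,\ell(s_i,y,m_i-x)+(1-\tau)\sum_i\nu_i\hat C(s_i)\Big\}.$$

Taking $\tau=0$ and $\hat C\equiv C$ recovers $E\le C$. For $\tau>0$, the proof uses a fictitious candidate who keeps both pairs $m_i\pm\epsilon$ plausible for $\tau T$ rounds and then commits to one of them.

Now define
$$K(v)=\ell(s_*,p_*,v)-C.$$
When one question is repeated and answered correctly at frequency $p_*$, the weighted evidence against the targeted pair grows at rate $C$. Against the pair shifted by $v$, it grows at rate $C+K(v)$.

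**Theorem 2 (Exact criterion).** Under Assumption 1, $E(\epsilon)=C(\epsilon)$ if and only if $K(v)\ge0$ for all $|v|\le2(A-\epsilon)$.

*Proof sketch.* If $K\ge0$, then (2) holds with $\Gamma_t=0$. If $K(v)<0$, apply Theorem 1 with a small weight on the shifted pair and a still smaller $\tau$. ∎

### 4.2 The Optimal Exponent beyond the Critical Margin

**Assumption 2.** The function $\eta=\frac12\operatorname{logit}f$ is infinitely differentiable and odd, $\eta'$ is nonincreasing on $[0,\infty)$, and $\Theta\subseteq\mathcal X$.

Write $D(z)=\log\cosh\eta(z)=d(\frac12\mid f(z))$.

**Lemma 3.** Under Assumption 2, Assumption 1 holds with $v_*=0$ and $s_*=p_*=\frac12$. Moreover,
$$C(\epsilon)=D(\epsilon),\qquad K(v)=\tfrac12\big[D(\epsilon+v)+D(\epsilon-v)\big]-D(\epsilon).$$

Thus the oracle exponent is attainable exactly when $D$ is midpoint convex at $\epsilon$ over the stated range. Call $\epsilon_c\in(0,A)$ a *regular critical margin* if
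$$D''(\epsilon_c)=0,\qquad D'''(\epsilon_c)<0,\qquad D''''(\epsilon_c)>0,$$
and if, at $\epsilon=\epsilon_c$, we have $K(v)>0$ for all $v\ne0$.

**Theorem 3 (Third-order transition).** Let Assumption 2 hold and let $\epsilon_c$ be a regular critical margin. Then $E(\epsilon)=C(\epsilon)$ for all $\epsilon\le\epsilon_c$ close to $\epsilon_c$, and
$$\lim_{\epsilon\downarrow\epsilon_c}\frac{C(\epsilon)-E(\epsilon)}{(\epsilon-\epsilon_c)^3}=\frac{2\,|D'''|^3\,\tanh\eta\,(2\eta-\tanh\eta)}{9\,(D')^2\,D''''},$$
where the functions on the right are evaluated at $\epsilon_c$.

The constant comes from the following inequality.

**Proposition 1.** On a finite probability space, let $(\mathcal F_t)_{0\le t\le1}$ be a right-continuous filtration, $m$ a random variable, and $x_t=\mathbb E[m\mid\mathcal F_t]$. Then
$$\mathbb E\int_0^1\big[(m-x_t)^4-2(1-t)(m-x_t)^2\big]\,dt\ge-\frac8{27}.$$
Equality holds when $m=\pm\sqrt{2/3}$ with equal probabilities and $m$ is revealed all at once at time $2/3$.

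Minimizing the integrand pointwise would give only $-1/3$, which does not match Theorem 1.

*Proof sketch of Theorem 3.* Just beyond $\epsilon_c$, we have $K(v)\approx\beta v^4-\mu v^2$ with $\mu$ small. However, evidence against a shifted pair falls unevenly on its two members, and the algorithm needs to discard only one. After a fraction $t$ of the budget, this imbalance is worth an extra $\gamma tv^2$ per round, for an explicit $\gamma$. Lemma 2 and Proposition 1 then bound the loss by $2\mu^3/(27\beta\gamma)$ to leading order. Theorem 1, applied to the equality case of Proposition 1, shows that this loss is unavoidable. ∎

## 5 Examples

**Algebraic-2 model.** For $f(z)=\frac12+\frac z{2\sqrt{1+z^2}}$, we have $\eta=\operatorname{arsinh}$ and $D(z)=\frac12\log(1+z^2)$. Assumption 2 holds when $\Theta\subseteq\mathcal X$, and
$$K(v)=\frac14\log\Big(1+\frac{v^4+2(1-\epsilon^2)v^2}{(1+\epsilon^2)^2}\Big).$$
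By Theorem 2, $E=C$ for every $\epsilon\le1$ and $E<C$ for every $\epsilon>1$. At $\epsilon_c=1$,
$$D'=\tfrac12,\quad D'''=-\tfrac12,\quad D''''=\tfrac32,\quad\eta=\log(1+\sqrt2),\quad\tanh\eta=1/\sqrt2.$$
Theorem 3 gives the formula in the introduction.

**Logistic model with guessing and slipping.** Let $f(z)=\kappa+(1-2\kappa)/(1+e^{-z})$, where $0<\kappa<\frac12$. With $r=1-2\kappa$ and $t=\tanh(z/2)$, we have $2\eta'=r(1-t^2)/(1-r^2t^2)$, which decreases on $[0,\infty)$.

Put $k=(1+r^2)/(1-r^2)$, $a=\cosh\epsilon$ and $\psi(w)=(2aw+k+1)/(w+a)^2$. Up to an additive constant, $D(z)=\frac12\log\frac{\cosh z+1}{\cosh z+k}$. Hence
$$K(v)=\frac14\log\frac{1+(k-1)\psi(1)}{1+(k-1)\psi(\cosh v)},\qquad\psi'(w)=\frac{2(a^2-aw-k-1)}{(w+a)^3}.$$
Therefore $E=C$ if and only if
$$\cosh\epsilon\,(\cosh\epsilon-1)\le\frac1{2\kappa(1-\kappa)}.$$
At equality, $\psi'(w)=-2a(w-1)/(w+a)^3$, and $\psi'(1)$ has a simple zero as a function of $\epsilon$. So this critical margin is regular and Theorem 3 applies. Any positive rate of guessing and slipping creates a transition.

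## 6 Conclusion

Estimate-query endogeneity has no exponential cost exactly when $K\ge0$. In both examples this holds up to an explicit margin, after which the optimal loss grows cubically.

Three limitations remain. Theorem 2 assumes a unique best question, which excludes the Algebraic-4 model at small margins. Theorem 3 concerns symmetric models and gives the leading term of the loss, so the exact exponent at a fixed supercritical margin is open. Finally, our algorithm establishes attainability but is not designed for efficient computation.

## Appendix A. Preliminary Analysis

### A.1 Proof of Lemma 1

By compactness, $L$ is Lipschitz with a constant $M$ independent of $T$, the strategy and the answers. Apply the hypothesis to an $h$-net of the set of conflicts. For large $T$, every conflict then has a member with $L\ge E_1:=E_0-2Mh$.

The set $\{\theta:L(\theta)<E_1\}$ therefore has diameter at most $2\epsilon$. Report the midpoint of its convex hull, or any point if it is empty. A failure at $\theta$ implies $P_\theta\le e^{-TE_1}Q$ on the observed sequence. Summing over sequences gives $R_T\le e^{-TE_1}$. Let $h\to0$. ∎

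### A.2 Proof of Lemma 2

Mixing martingales shows that $V_t$ is convex. Taking $\nu_t$ deterministic shows that $V_t\le\Gamma_t+V_{t+1}$. Put
$$\Phi_t=\inf_\nu\Big\{\nu\cdot\sum_{j<t}u_j+V_t(\nu)+\sqrt T\|\nu\|_2^2\Big\},$$
and let $\nu^*$ be the vector chosen in round $t$. Evaluating $\Psi_t$ at $(\nu+\nu^*)/2$ and using strong convexity gives
$$\Psi_t(\nu)\ge\Psi_t(\nu^*)-\frac2T+\frac{\sqrt T}2\|\nu-\nu^*\|_2^2.$$
Consequently,
$$\Phi_{t+1}=\inf_\nu\{\Psi_t(\nu)+\nu\cdot u_t\}\ge\Psi_t(\nu^*)+\Gamma_t(\nu^*)-\frac2T-\frac{M^2}{2\sqrt T}\ge\Phi_t-O(T^{-1/2}).$$
Finally, $\Phi_0\ge\inf V_0$, and $\Phi_T$ is at most $\sqrt T$ plus the smallest coordinate of $\sum_tu_t$. ∎

### A.3 Proof of Lemma 3

We have $d(y\mid f(z))=d(y\mid\frac12)+D(z)-(2y-1)\eta(z)$. So for any probability weights $w_j$,
$$\min_y\sum_jw_j\,d(y\mid f(z_j))=\sum_jw_jD(z_j)-\log\cosh\sum_jw_j\eta(z_j).\tag{3}$$
In particular, $\min_y\ell(s,y,v)$ is a Jensen gap of $\log\cosh$. It equals the integral of $\operatorname{sech}^2$ against a tent function. The tent has base $[\eta(v-\epsilon),\eta(v+\epsilon)]$, and its height is $s(1-s)$ times the length of the base.

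By Assumption 2, this length is at most $2\eta(\epsilon)$. Each superlevel interval of the tent is thus no longer than the corresponding centered interval for $(s,v)=(\frac12,0)$. Since $\operatorname{sech}^2$ is even and strictly decreasing on $[0,\infty)$, the integral is uniquely maximized at $(\frac12,0)$. The remaining formulas follow from (1) and (3). ∎

### A.4 Proof of Proposition 1

For $t>0$, define
$$\bar x_t=\frac1t\int_0^tx_s\,ds,\qquad N_t=3\int_0^t(x_s-\bar x_t)^2ds,\qquad k_t=\min(2t,\sqrt t).$$
With $a=\sqrt{8/27}$, put
$$F_t(z)=\int_0^t\big[(z-x_s)^4-2(1-s)(z-x_s)^2\big]ds,\qquad G_t(z)=\big(a-N_t-k_t(z-\bar x_t)^2\big)_+^2.$$

**Step 1. The function $F_t-G_t$ is convex.** Expanding around $\bar x_t$ shows that $F_t(z)-G_t(z)$ is an affine function of $z$ plus $\psi((z-\bar x_t)^2)$, where
$$\psi(y)=ty^2+2\big(N_t-t+t^2/2\big)y-(a-N_t-k_ty)_+^2.$$
The function $\psi$ is convex because $k_t^2\le t$. Since $k_t\le1$,
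$$\tfrac12\psi'(0)\ge N_t-t+t^2/2+k_t(a-N_t)\ge k_ta-t(1-t/2)\ge0.$$
The last inequality uses $2a>1$ and $t(1-t/2)^2\le8/27$. Thus $\psi$ is convex and nondecreasing on $[0,\infty)$, which proves the claim.

**Step 2. The process $(F_t-G_t)(x_t)$ is a submartingale.** The filtration changes at finitely many times. Between them, $x_t$ and $F_t(x_t)$ are constant. With $e_t=x_t-\bar x_t$, we have $\dot e_t=-e_t/t$ and $\dot N_t=3e_t^2$ there. Hence
$$\frac d{dt}\big(N_t+k_te_t^2\big)=\big(3+\dot k_t-2k_t/t\big)e_t^2.$$
The bracket equals $1$ for $t<\frac14$ and $3-\frac3{2\sqrt t}\ge0$ for $t>\frac14$. So $G_t(x_t)$ does not increase.

At a time when the filtration changes, the convex function $F_t-G_t$ is determined by the strict past. Conditional Jensen's inequality therefore applies to the jump of $x_t$.

**Step 3. Conclusion.** The process starts at $-a^2$. One more use of Jensen's inequality gives
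$$\mathbb EF_1(m)\ge\mathbb E(F_1-G_1)(m)\ge\mathbb E(F_1-G_1)(x_1)\ge-\tfrac8{27}.$$
In the stated equality case, the integral is $\frac8{27}-\frac{16}{27}$. ∎

## Appendix B. Proofs of Results in Section 4.1

### B.1 Proof of Theorem 1

We bound the average failure probability under a fixed prior, so we may assume that the algorithm is deterministic. Let $\bar E$ be the claimed bound. Define
$$W(a_1,a_2)=\max_s\{(1-s)a_1+sa_2+(1-\tau)\hat C(s)\},$$
$$\mathbf d_i(y,x)=\Big(d\big(y\mid f(m_i-\epsilon-x)\big),\ d\big(y\mid f(m_i+\epsilon-x)\big)\Big).$$
The function $W$ is convex and Lipschitz.

**Step 1. Constructing a fictitious candidate.** The expression $\sum_i\nu_i[\tau\ell(s_i,y,m_i-x)+(1-\tau)\hat C(s_i)]$ is convex in $y$ and concave in $(s_1,s_2)$. By the minimax theorem, each $x$ admits $y(x)$ with
$$\sum_i\nu_iW\big(\tau\,\mathbf d_i(y(x),x)\big)\le\bar E.\tag{4}$$
For the first $\lfloor\tau T\rfloor$ rounds, the candidate answers question $x$ correctly with probability $y(x)$. Let $\mathbf a_i$ be the two log-likelihood ratios of these answers against $m_i-\epsilon$ and $m_i+\epsilon$, divided by $T$.

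The candidate now draws $i$ independently from $(\nu_1,\nu_2)$. By the minimax theorem again, each $x$ admits a $y$ for which both coordinates of $\mathbf a_i+(1-\tau)\mathbf d_i(y,x)$ are at most $W(\mathbf a_i)$. The candidate uses this $y$ in the remaining rounds. Let $Q_i$ be the law of all the answers given $i$.

**Step 2. Bounding the likelihood ratios.** Each increment of a log-likelihood ratio has bounded conditional variance. Its conditional mean is the corresponding coordinate of $\mathbf d_i$. Averaging (4) over the first phase and using convexity gives $\mathbb EW(\mathbf a_i)\le\bar E+O(T^{-1/2})$. Averaging over the second phase then gives
$$\mathbb E\max_\pm\log\frac{Q_i}{P_{m_i\pm\epsilon}}\le T\bar E+O(\sqrt T).$$
By Jensen's inequality, with $\mathbf y$ ranging over answer sequences,
$$\sum_i\nu_i\sum_{\mathbf y}\min_\pm P_{m_i\pm\epsilon}(\mathbf y)\ge e^{-T\bar E-O(\sqrt T)}.$$

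**Step 3. Passing to failures.** Replace $\epsilon$ on the left by $\epsilon+h$, for small $h>0$. This changes each likelihood by a factor of at most $e^{MhT}$. Every estimate fails for at least one of $m_i\pm(\epsilon+h)$. Hence $2R_T\ge e^{-T(\bar E+Mh)-O(\sqrt T)}$. Let $T\to\infty$ and then $h\to0$. ∎

### B.2 Proof of Theorem 2

**Step 1. Necessity.** Suppose the condition fails. By continuity, there are $m_1,m_2\in(-A+\epsilon,A-\epsilon)$ with $K(m_2-m_1)<0$. Let
$$J(x,s_1,s_2)=\min_y\sum_i\nu_i\,\ell(s_i,y,m_i-x).$$
To bound $J(x,s_*,s_*)$, use the minimizer $y(x)$ of $\ell(s_*,\cdot,m_1-x)$. It is continuous in $x$, and $y(m_1)=p_*$.

For $x$ near $m_1$, the two values of $\ell$ are at most $C$ and $C-c$, respectively. For all other $x$, they are at most $C-c$ and $M$, by Assumption 1. Fixing a small $\nu_2>0$, we obtain $\max_xJ(x,s_*,s_*)<C$. By continuity, $\max_xJ\le C-c$ on a neighborhood of $(s_*,s_*)$.

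Take for $\hat C$ the least concave majorant in Theorem 1. It attains its maximum $C$ only at $s_*$. Outside the neighborhood above, $\sum_i\nu_i\hat C(s_i)\le C-c$, while $J$ is bounded. Theorem 1 with a small $\tau>0$ now gives $E<C$.

**Step 2. Sufficiency.** Always forecast $p_*$, and ask questions in $I=[-A+\epsilon,A-\epsilon]$. Put
$$D_*(z)=d(p_*\mid f(z)),\qquad\eta_*(z)=\operatorname{logit}f(z)-\operatorname{logit}p_*.$$
A round with question $x$ and answer $Y$ adds $D_*(\theta-x)-(Y-p_*)\eta_*(\theta-x)$ to $TL(\theta)$. For a conflict, write $z_\pm=\theta_\pm-x$ and use the score
$$u=\big[(1-s_*)D_*(z_-)+s_*D_*(z_+)-C\big]-(Y-p_*)\big[(1-s_*)\eta_*(z_-)+s_*\eta_*(z_+)\big].$$
Its time average is at most $\max_\pm L(\theta_\pm)-C$.

The first bracket is nonnegative. Indeed, $D_*$ decreases on $(-\infty,-\epsilon]$ and increases on $[\epsilon,\infty)$, so there are three cases.

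- If $z_-\le-\epsilon$ and $z_+\ge\epsilon$, both values of $D_*$ are at least $C$.
- If $z_->-\epsilon$, lowering $z_+$ to $z_-+2\epsilon$ bounds the bracket below by $K(\theta_-+\epsilon-x)$. This is nonnegative because $\theta_-+\epsilon$ and $x$ lie in $I$.
- The case $z_+<\epsilon$ is symmetric.

By (1), the second bracket is nonnegative at the left endpoint of $I$ and nonpositive at the right endpoint. For any weights $\nu$ on conflicts, some $x\in I$ therefore makes its weighted average zero. Thus (2) holds with $\Gamma_t=0$, and Lemmas 1 and 2 give $E\ge C$. ∎

## Appendix C. Proof of Theorem 3

If $\epsilon\le\epsilon_c$ is close to $\epsilon_c$, then $K\ge0$ near zero by Taylor's theorem, and on the rest of the range by continuity. Theorem 2 gives the first claim.

From now on $\epsilon\downarrow\epsilon_c$. Put
$$\mu=-\tfrac12D''(\epsilon),\qquad\beta=\tfrac1{24}D''''(\epsilon_c),\qquad\xi=\eta(\epsilon),\qquad\lambda=\eta'(\epsilon),$$
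$$b=D'(\epsilon)=\lambda\tanh\xi,\qquad\omega=\tanh\xi\,(2\xi-\tanh\xi),\qquad\gamma=b^2/\omega.$$
Then $\mu\sim\frac12|D'''(\epsilon_c)|(\epsilon-\epsilon_c)$, and the other quantities have positive limits. We must show that
$$C-E\sim\frac{2\mu^3}{27\beta\gamma}.$$
Fix $\delta\in(0,1)$. Constants may depend on $\delta$, but not on $\epsilon$, $T$, the history or the weights $\nu$. The notation $o(\cdot)$ refers to $\mu\to0$.

For $g\ge0$ and $z_\pm=v\pm(\epsilon+g)$, define
$$K_g(v)=\frac{D(z_+)+D(z_-)}2-C,\qquad B_g(v)=\frac{D(z_+)-D(z_-)}2,$$
$$S_g(v)=\frac{\eta(z_+)+\eta(z_-)}2,\qquad\Delta_g(v)=\frac{\eta(z_+)-\eta(z_-)}2.$$
The functions $K_g,\Delta_g$ are even, and $B_g,S_g$ are odd. On bounded sets, $S_g'\ge c$ and
$$B_g=bv+O(|v|^3+g),\qquad S_g=\lambda v+O(|v|^3+g),\qquad\Delta_g=\xi+O(v^2+g),\tag{5}$$
$$K_0(v)=-\mu v^2+\big(\beta+O(\mu+|v|)\big)v^4.\tag{6}$$

### C.1 The loss is unavoidable

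With $s_i=(1+\phi_i)/2$, identity (3) becomes
$$\min_y\sum_i\nu_i\ell(s_i,y,v_i)-C=\sum_i\nu_i\big[K_0(v_i)+\phi_iB_0(v_i)\big]-\log\cosh\sum_i\nu_i\big[S_0(v_i)+\phi_i\Delta_0(v_i)\big].\tag{7}$$

**Step 1. Choosing the majorant.** For a single pair, (7) equals
$$b\phi v-\tfrac12(\lambda v+\xi\phi)^2=-\tfrac\omega2\phi^2-\tfrac12\big(\lambda v+(\xi-\tanh\xi)\phi\big)^2,$$
up to an error $O(\mu+|v|+|\phi|)(v^2+\phi^2)$. This quadratic form is negative definite. So (7) is at most $-(1-\delta)\omega\phi^2/2$ in a fixed neighborhood of the origin. Outside that neighborhood it is at most $-c$, by Lemma 3 and compactness.

We may therefore take $\hat C=C-h(\phi)$. Here $h(\phi)=(1-\delta)\omega\phi^2/2$ on a sufficiently small fixed interval around zero, and $h$ continues along its tangents outside the interval.

**Step 2. Bounding the first phase.** Choose
$$\nu_1=\nu_2=\tfrac12,\qquad m_1=-m_2=r=\sqrt{\mu/(3\beta)},\qquad\tau=2\mu/(3\gamma).$$
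We claim that, with $v_i=m_i-x$, expression (7) is at most
$$K_0(r)+\tfrac12\sum_i\big[B_0(r)|\phi_i|+M\phi_i^2\big].\tag{8}$$
The average of $K_0(v_i)$ is $\frac12[K_0(r-x)+K_0(r+x)]=K_0(r)+O(\mu+x^2)x^2$. Also, $|B_0(v_i)|\le B_0(r)+M|x|$. Since $|S_0(r-x)-S_0(r+x)|\ge c|x|$, the $\log\cosh$ term is at least $cx^2-M\sum_i\phi_i^2$. These estimates give (8) when $|x|$ is below a small constant.

For larger $|x|$, Lemma 3 and continuity bound (7) by $-c+M\sum_i|\phi_i|$. Since $K_0(r)\to0$, this also implies (8) after enlarging $M$.

**Step 3. Computing the bound.** We have $h(\phi)\ge c\phi^2$ on $[-1,1]$ and $\tau\to0$. Theorem 1 therefore gives
$$E-C\le\tau K_0(r)+\max_\phi\big\{\tau B_0(r)|\phi|-(1-o(1))h(\phi)\big\}=\frac{\mu^3}{27\beta\gamma}\Big(-4+\frac2{1-\delta}+o(1)\Big).$$
Letting $\delta\to0$ proves one half of the theorem.

### C.2 The loss is attainable

Put $\phi_0=\mu^{3/4}$ and $\omega'=(1+\delta)\omega$. Write a conflict as $\theta_\pm=m\pm(\epsilon+g)$ with $g\ge0$. In a given round, let $x$ be the question, $v=m-x$ and $\sigma=2Y-1$. The forecast gives $\sigma$ the probability $e^{\alpha\sigma}/(2\cosh\alpha)$, where $\alpha$ is chosen below.

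**Step 1. Defining the scores.** Let $\operatorname{av}$ denote the average over all rounds. Splitting $L(\theta_\pm)$ into their half-sum and half-difference gives
$$\max_\pm L(\theta_\pm)-C=\operatorname{av}\big[K_g(v)-\log\cosh\alpha-\sigma(S_g(v)-\alpha)\big]+|\Lambda|,$$
where $\Lambda=\operatorname{av}[B_g(v)-\sigma\Delta_g(v)]$. Let $Z_t(m)$ be $1/T$ times the sum of $bv-\sigma\xi$ over the rounds before $t$. Then
$$|\Lambda|\ge\phi_0|Z_T(m)|-\phi_0|\Lambda-Z_T(m)|.$$
Define
$$H_t(z)=\max_{|\phi|\le\phi_0}\Big\{\phi z-\frac{\omega'}2\Big(1-\frac tT\Big)\phi^2\Big\},$$
so that $H_0(0)=0$ and $H_T(z)=\phi_0|z|$. In round $t$, let $\phi=\phi(m)$ be the maximizer for $H_t(Z_t(m))$. Using the same $\phi$ in $H_{t+1}$ gives
$$T\big[H_{t+1}(Z_{t+1})-H_t(Z_t)\big]\ge\phi\,(bv-\sigma\xi)+\tfrac{\omega'}2\phi^2.$$
Give each conflict two scores, indexed by $\iota=\pm1$:
$$\begin{aligned}u={}&K_g(v)-\log\cosh\alpha-\sigma(S_g(v)-\alpha)+\phi\,(bv-\sigma\xi)+\tfrac{\omega'}2\phi^2\\&+\iota\phi_0\big[B_g(v)-bv-\sigma(\Delta_g(v)-\xi)\big].\end{aligned}$$
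Telescoping shows that
$$\max_\pm L(\theta_\pm)-C\ge\min_\iota\operatorname{av}u.\tag{9}$$

**Step 2. Choosing the move.** Let $\nu$ be a distribution on finitely many triples $(m,g,\iota)$, and let $\langle\cdot\rangle$ denote its average. Set $\alpha=\langle\phi\rangle\tanh\xi$ and choose $x\in\Theta$ with
$$\big\langle S_g(v)+\iota\phi_0(\Delta_g(v)-\xi)+\xi\phi\big\rangle=\alpha.\tag{10}$$
Such an $x$ exists by continuity. Indeed, $S_g(v)\ge c$ at $x=-A$ and $S_g(v)\le-c$ at $x=A$, while the other terms are $O(\phi_0)$.

By (10), $\langle u\rangle$ does not depend on the answer. By (5),
$$\lambda\langle v\rangle=(\tanh\xi-\xi)\langle\phi\rangle+O\big(\langle|v|^3+\phi_0v^2+g\rangle\big).\tag{11}$$
Split $\langle\phi v\rangle=\operatorname{Cov}(\phi,m)+\langle\phi\rangle\langle v\rangle$ and use $\log\cosh\alpha\le\alpha^2/2$. By (11), the main part of $b\langle\phi\rangle\langle v\rangle-\alpha^2/2$ is $-\frac\omega2\langle\phi\rangle^2$. All the errors, including the term containing $\iota$, are $O(\phi_0)\langle|v|^3+\phi_0v^2+g\rangle$.

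Put $\mathcal R=\langle v^4+g+\phi^2\rangle$. Since $\phi_0|v|^3\le\mu^{1/4}(\mu v^2+v^4)$, we obtain
$$\langle u\rangle\ge\langle K_g(v)\rangle+b\operatorname{Cov}(\phi,m)+\tfrac{\delta\omega}2\langle\phi^2\rangle-O(\mu^{1/4})\big(\mu\langle v^2\rangle+\mathcal R\big).\tag{12}$$

**Step 3. Simplifying the guarantee.** Let
$$w=m-\langle m\rangle=v-\langle v\rangle,\qquad\mu'=(1+\delta)\mu,\qquad\beta'=(1-\delta)^2\beta,\qquad\gamma'=b^2/\omega'.$$
Note that $\langle w^4\rangle\le16\mathcal R$. We use three estimates.

*(i) The main term.* There are $c,\rho>0$ such that
$$K_g(v)\ge(1-\delta)\beta\min(|v|,\rho)^4-\mu v^2+c(v^4+g).$$
Near $(v,g)=(0,0)$, this follows from (6) and $\partial_gK_g\ge b/2$. Away from the origin, it suffices by compactness to check that $K_g(v)>0$ at $\epsilon=\epsilon_c$, and then to take $c$ and $\rho$ small. If $|v|\le g$, both $|z_\pm|\ge\epsilon$ and one of these inequalities is strict. If $|v|>g$, then $K_g(v)\ge K_0(|v|-g)>0$. The estimate remains true when $\rho$ is decreased.

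*(ii) Centering.* By (11), $\langle v\rangle^2\le M\mathcal R$. Hence $\langle v^2\rangle\le\langle w^2\rangle+M\mathcal R$. The triangle inequality for $\min(|\cdot|,\rho)$ also gives
$$\min(|v|,\rho)^4\ge(1-\delta)\min(|w|,\rho)^4-M\rho^2\langle v\rangle^2,$$
with $M$ independent of $\rho$.

*(iii) The covariance.* Let $k=\min(\gamma't/T,\mu')/b=O(\mu)$. The function $\phi(m)$ is an affine function of slope at least $k$, clipped to $[-\phi_0,\phi_0]$. Write
$$\operatorname{Cov}(\phi,m)=\big\langle(\phi(m)-\phi(\langle m\rangle))\,w\big\rangle.$$
Every term in this average is nonnegative. If $|\phi(m)|\le\phi_0/2$, the term is at least $|w|\min(k|w|,\phi_0/2)=kw^2$. Otherwise $kw^2=O(\mu^{1/4})\,\phi_0w^2=O(\mu^{1/4})(w^4+\phi(m)^2)$. Thus
$$b\operatorname{Cov}(\phi,m)\ge\min(\gamma't/T,\mu')\langle w^2\rangle-O(\mu^{1/4})\mathcal R.$$

Insert (i)–(iii) into (12). The positive terms supply $c\mathcal R$, and the errors are $O(\rho^2+\mu^{1/4})\mathcal R$. Choosing $\rho$ small and then $\mu$ small, we obtain (2) with
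$$\Gamma_t(\nu)=\beta'\big\langle\min(|w|,\rho)^4\big\rangle+c\langle w^4\rangle-(\mu'-\gamma't/T)_+\langle w^2\rangle.$$

**Step 4. Removing the truncation.** Take a finitely valued martingale $(\nu_t)$. Draw $m$ from its last term, so that $\nu_t$ gives the conditional law of $m$ at time $t$. Write $\mathbb E_t$ for the conditional expectation and $w_t=m-\mathbb E_tm$.

Let $t_0$ be the first round with $\Gamma_t(\nu_t)<0$. Earlier rounds, and paths with no such round, contribute nonnegatively. Condition on the history up to $t_0$. All expectations and norms below refer to this conditional law.

Since $c\,\mathbb Ew_{t_0}^4<\mu'\,\mathbb Ew_{t_0}^2$, we have $\|w_{t_0}\|_4=O(\sqrt\mu)$. Hence $\|w_t\|_4\le2\|w_{t_0}\|_4=O(\sqrt\mu)$ for all $t\ge t_0$.

Consider the radii $a=2^{-j}\rho$ with $j\ge1$ and $a\ge\mu^{1/4}$. Their number tends to infinity, and $\sum_aa^3(|z|-a)_+\le2z^4$ for every $z$. So one of them satisfies
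$$a^3\,\mathbb E(|w_{t_0}|-a)_+=o(\mu^2).$$
Let $\Pi$ be the projection onto $[\mathbb Em-a,\mathbb Em+a]$, and put $\tilde w_t=\Pi m-\mathbb E_t\Pi m$. Then
$$\|w_t-\tilde w_t\|_2^2\le\|m-\Pi m\|_2^2\le\mathbb Ew_{t_0}^4/a^2=o(\mu).$$
Moreover,
$$|\tilde w_t|\le|\Pi m-\Pi\mathbb E_tm|+|\Pi\mathbb E_tm-\mathbb E_t\Pi m|\le\min(|w_t|,\rho)+\min\big(2a,\mathbb E_t|m-\Pi m|\big).$$
The last term has fourth moment at most $8a^3\,\mathbb E|m-\Pi m|=o(\mu^2)$. For $t_0\le t<T\mu'/\gamma'$, it follows that
$$\mathbb E\,\Gamma_t(\nu_t)\ge\beta'\,\mathbb E\tilde w_t^4-(\mu'-\gamma't/T)\,\mathbb E\tilde w_t^2-o(\mu^2).\tag{13}$$
In all later rounds, $\Gamma_t\ge0$.

**Step 5. Computing the limit.** Put $\mu_0=\mu'-\gamma't_0/T\in(0,\mu']$. Apply Proposition 1 to $\Pi m$, measuring $(t-t_0)/T$ in units of $\mu_0/\gamma'$ and space in units of $\sqrt{\mu_0/(2\beta')}$. The main terms of (13), summed and divided by $T$, are at least
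$$-\frac8{27}\cdot\frac{\mu_0^3}{4\beta'\gamma'}-O(1/T).$$
The errors in (13) occur in $O(\mu T+1)$ rounds. Uniformly over martingales and finite sets of conflicts, we therefore have
$$\frac1T\inf_\nu V_0(\nu)\ge-\frac{2\mu'^3}{27\beta'\gamma'}-o(\mu^3)-O(1/T).$$
Lemma 2, inequality (9) and Lemma 1 now give
$$C-E\le\frac{2\mu'^3}{27\beta'\gamma'}+o(\mu^3).$$
Letting $\delta\to0$ completes the proof. ∎
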